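# On the Optimal Convergence Rate of Stochastic Gradient MCMC Algorithms in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

After $L$ stochastic gradients, stochastic gradient Langevin dynamics (SGLD) estimates posterior averages with a *mean square error* (MSE) of order $L^{-2/3}$. High-order integrators, thermostats and noise corrections were designed to do better, and in fixed dimension better rates are known. We prove that in high dimension no sampler does better. For smooth, nearly Gaussian posteriors on $\mathbb R^d$ and Gaussian gradient noise of variance at most one in each direction, every adaptive algorithm that returns nonnegatively weighted samples has worst-case MSE at least
$$\min\{L^{-2/3},\ L^{-1}+dL^{-2}\},$$
up to logarithmic factors. SGLD attains the first rate. For every $K$, a noise-corrected $K$th-order integrator attains the second, up to the discretization term $L^{-2K/(2K+1)}$. Thus SGLD with the Euler integrator is minimax optimal, up to logarithms, once $d\ge L^{4/3}$, and the threshold for the second-order rate $L^{-4/5}$ is $d=L^{6/5}$. We also determine the dependence on the noise level.

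## 1 Introduction

Stochastic gradient MCMC (SG-MCMC) algorithms sample a posterior $\rho\propto e^{-U}$ on $\mathbb R^d$ by discretizing a diffusion such as
$$\mathrm d\theta_t=-\nabla U(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t ,\tag{1}$$
with $\nabla U$ replaced by a minibatch estimate. Examples are SGLD [2], stochastic gradient Hamiltonian Monte Carlo (SGHMC) [3] and the stochastic gradient thermostat [4]. With the best step size, SGLD has an MSE of order $L^{-2/3}$ [5, 6], short of the usual MCMC rate $L^{-1}$.

Chen, Ding and Carin [1] proposed to close this gap with $K$th-order integrators, for which they stated the rate $L^{-2K/(2K+1)}$. Later work showed that the integrator alone does not suffice [7]. Independent minibatches leave a first-order bias even under second-order schemes [8, 9]. This bias can be reduced by subtracting an estimate of the gradient noise covariance from the injected noise [3, 6, 10, 11], and Ye et al. [12] recently proved the rate $L^{-4/5}$ in this way. For light-tailed noise, repeated runs of the high-accuracy sampler of [13] even give $L^{-1}$ up to logarithms.

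The constants in these faster rates grow with the dimension, directly or through the total variance of the noise. Yet SG-MCMC is often run with more parameters than iterations, where such bounds say little. Existing lower bounds [13, 14, 15] concern the law of a single sample. To our knowledge, none separates the best achievable MSE from $L^{-1}$ for Gaussian noise.

In this paper we determine when a rate faster than $L^{-2/3}$ is possible. There are two contributions.

*i*) We prove a lower bound for all samplers, in every dimension. It places no restriction on dynamics, integrator, memory, computation or number of output samples. It shows that SGLD is optimal in high dimension, as [16] did for stochastic gradient descent in nonconvex optimization.

*ii*) We prove matching upper bounds. These locate the dimensions in which the rates proposed in [1] can be achieved.

## 2 Preliminaries & the Minimax Error of a Sampler

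We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The generator of (1) is $\mathcal L=-\nabla U\cdot\nabla+\Delta$. The posterior average of a test function $\phi$ is $\bar\phi=\int\phi\,\mathrm d\rho$.

**Definition 1.** A *sampler with budget $L$* is a measurable randomized algorithm that adaptively chooses $\theta_1,\dots,\theta_L$ and observes $g_l=\nabla U(\theta_l)+\xi_l$. It then returns any finite number of points $X_i\in\mathbb R^d$, with weights $w_i\ge0$ that sum to one. Its *sample average* is $\hat\phi=\sum_iw_i\phi(X_i)$. The sampler is not told $\phi$.

This covers the fixed-step and decreasing-step averages of [1]. It also allows momenta, thermostats, rejection steps, parallel chains and importance weights. Each evaluation carries fresh noise. Reuse of a minibatch is discussed in Appendix G.

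**Assumption 1.** The $\xi_l$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $\Sigma\preceq\nu^2I$.

**Assumption 2.** For an integer $J\ge3$,
$$U(\theta)=\tfrac12|\theta|^2+v(B\theta),\qquad \phi(\theta)=f(B\theta).$$
The matrix $B$ has any number of rows $b_a$, with $\sum_a|b_a|\le1$. The functions $v,f\in C^J$ satisfy $\|D^jv\|\le\frac12$ for $1\le j\le J$ and $\|D^jf\|\le1$ for $0\le j\le J$.

These assumptions favor the sampler, and a lower bound under them holds for every larger class of problems. Throughout, $1\le\nu^2\le L$ and
$$T=L/\nu^2 .$$
To interpret $T$, take the Gaussian location model with $N$ data points and minibatches of size $n$, scaled to have unit posterior covariance. Then $\Sigma$ is of order $(N/n)I$, so $T$ is essentially the number of passes over the data.

The *minimax MSE* is
$$R_J(L,d,\nu)=\inf_{\text{samplers}}\ \sup_{B,v,f,\Sigma}\ \mathbb E(\hat\phi-\bar\phi)^2 .$$
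We show that it is governed by
$$r(L,d,\nu)=\min\Big\{T^{-2/3},\ \frac{1+d/L}{T}\Big\}\asymp
\begin{cases}1/T,& d\le L,\\ d/(LT),& L\le d\le LT^{1/3},\\ T^{-2/3},& d\ge LT^{1/3}.\end{cases}$$

## 3 Convergence Analysis

### 3.1 A finite-time lower bound for all samplers

The following is our main result.

**Theorem 1.** *There are $c,b>0$, depending only on $J$, such that for all $d\ge1$ and $1\le\nu^2\le L$,*
$$R_J(L,d,\nu)\ \ge\ \frac{c\;r(L,d,\nu)}{\log^b(2T)} .$$

The proof is in Appendix B. It shows that a sampler with error $\varepsilon$ faces two conflicting demands.

First, we make the noise vanish in one random direction. The sampler cannot find this direction, but must give it the same spread as all the others. Hence only a fraction $\varepsilon+L/d$ of the squared length of its outputs can lie in the span of the residuals $g_l-\theta_l$.

Second, we perturb $U$ by an independent random sign on each orthant of a hidden subspace of dimension about $\log T$. The outputs must spread over about $\varepsilon^{-2}$ orthants and be correlated with their signs. They must therefore carry about $\varepsilon^{-2}$ bits of information on the signs.

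A change of measure shows that this information reaches the outputs essentially through the residuals alone. By the first demand, that route carries about $T(\varepsilon+L/d)$ bits. So $\varepsilon^{-2}\lesssim T(\varepsilon+L/d)$, which is the theorem. Hiding a hard instance in a random subspace is standard in optimization [16]. The conflict between the two demands appears to be new.

### 3.2 Matching upper bounds

SGLD starts at $X_0=0$ and sets $X_l=X_{l-1}-hg_l+\sqrt{2h}\,\zeta_l$, where $g_l$ is evaluated at $X_{l-1}$ and $\zeta_l\sim\mathcal N(0,I)$. Its weights are $1/L$. The rate below is that of [6], and the point is that it holds uniformly in $d$.

**Theorem 2.** *Suppose that, given the past, $\xi_l$ has mean zero and covariance at most $\nu^2I$. Suppose also that one of the following holds.*

*(a) The noise is conditionally Gaussian, and $U\in C^3$, $\phi\in C^2$ satisfy*
$$\tfrac12I\preceq\nabla^2U\preceq\tfrac32I,\quad |\nabla U(0)|\le1,\quad \|D^3U[x]\|_*\le|x|\ \ \forall x,\quad |\nabla\phi|\le1,\quad \|\nabla^2\phi\|_*\le1 .$$

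*(b) Assumption 2 holds.*

*Then for $1/L\le h\le\nu^{-2}$ and an absolute constant $C$, SGLD satisfies*
$$\mathbb E(\hat\phi-\bar\phi)^2\le C\Big(\frac1{Lh}+h^2\nu^4\Big).$$
*The choice $h=\nu^{-2}T^{-1/3}$ gives an MSE of at most $2CT^{-2/3}$.*

In lower dimensions a high-order integrator helps, provided the noise is corrected at every stage. Section 4 describes the algorithm.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $J\ge2K+3$. There are $c,C>0$, depending only on $K$, such that the noise-corrected $K$th-order sampler satisfies*
$$\mathbb E(\hat\phi-\bar\phi)^2\le C\Big(\frac1{Lh}+h^{2K}\Big)\qquad\text{whenever}\qquad 0<h\le\frac{c}{\nu^2(1+d/L)} .$$

This is the bound sought in [1], now with a dimension-free constant and an explicit limit on the step size. Combining the three theorems gives the optimal rates.

**Corollary 4.**

1. *If $d\ge LT^{1/3}$, then $R_J$ is of order $T^{-2/3}$ up to a power of $\log 2T$, and SGLD attains this order.*
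2. *If $J\ge2K+3$, then $c\,r\log^{-b}(2T)\le R_J\le C\,(r+L^{-2K/(2K+1)})$ for all $d$.*
3. *Let $K\ge2$, $J\ge2K+3$, $\nu=1$ and $d=\lceil L^\beta\rceil$. Then $R_J\le L^{-2K/(2K+1)+o(1)}$ if and only if $\beta\le\frac{2K+2}{2K+1}$.*

For example, suppose a method has MSE at most $C_dL^{-4/5}$ on our class for all $L$, with $\nu=1$. Taking $L=\lfloor d^{3/4}\rfloor$ shows that $C_d\ge d^{1/10-o(1)}$.

### 3.3 Stationary invariant measures

Theorem 1 also gives an order barrier. A method that keeps the usual fluctuation bound $1/(Lh)$ cannot have an invariant measure of order higher than one uniformly in $d$.

**Corollary 5.** *Consider a method with step size $h$ and stationary average $\bar\phi_h$. Suppose that $\mathbb E(\hat\phi-\bar\phi_h)^2\le C_0/(Lh)$ for all budgets $L$ and all problems on $\mathbb R^d$ satisfying Assumptions 1 and 2. If $x=h\nu^2$ is small enough in terms of $C_0$ and $J$, and $d\ge\nu^2x^{-5}$, then one of these problems has*
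$$|\bar\phi_h-\bar\phi|\ge x\,\log^{-b'}(1/x),$$
*where $b'$ depends only on $J$.*

### 3.4 Averages with signed weights

The barrier does not reflect a lack of information about $\bar\phi$. Extrapolation [18] and multilevel Monte Carlo [17] use negative weights, and the standard multilevel argument shows that they escape it.

**Proposition 6.** *Under Assumptions 1 and 2, if negative weights are allowed in Definition 1, an MSE of at most $C\log^3(2T)/T$ is attainable in every dimension.*

In high dimension, producing samples whose averages have error $\varepsilon$ therefore costs $\nu^2\varepsilon^{-3}$ gradients, while computing the same averages costs $\nu^2\varepsilon^{-2}$, both up to logarithms.

## 4 Noise-Corrected Numerical Integrators

A *Gaussian Runge–Kutta integrator* with $m$ stages maps $\theta$ to $\Theta_{m+1}$, where
$$\Theta_i=\theta-h\sum_{j<i}a_{ij}\nabla U(\Theta_j)+\sqrt h\,Z_i\quad(1\le i\le m+1),\qquad Z\sim\mathcal N(0,\Lambda\otimes I_d).\tag{2}$$
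The matrices $A=(a_{ij})\in\mathbb R^{(m+1)\times m}$ and $\Lambda\succeq0$ do not depend on $d$ or $h$, and $a_{ij}=0$ for $j\ge i$.

As in [1], the integrator has *order $K$* if, at every $\theta$,
$$\mathbb E\psi(\Theta_{m+1})=\sum_{j=0}^K\frac{h^j}{j!}\mathcal L^j\psi(\theta)+O(h^{K+1}).$$
This is required in every dimension, whenever $\nabla U$ and $\psi$ have bounded continuous derivatives of orders $1,\dots,2K+2$.

We call the integrator *absorbing* if $AA^T\preceq C\Lambda$ for some $C$. The Euler integrator is absorbing. The next lemma supplies all higher orders. Its proof uses Butcher's realization of trees by Runge–Kutta stages [19] and diagrams of the kind developed in [20].

**Lemma 7.** *For every $K$ there is an absorbing Gaussian Runge–Kutta integrator of order $K$.*

Fix one such integrator for each $K$. For $L\ge4m$, the *noise-corrected $K$th-order sampler* has two steps. For smaller $L$ it returns the point $0$.

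1. Let $M=\lfloor L/4\rfloor$. Query the origin $2M$ times and set
$$\hat\Sigma=\frac1{2M}\sum_{j\le M}(g_{2j}-g_{2j-1})(g_{2j}-g_{2j-1})^T .$$
If $\|\hat\Sigma\|>\nu^2(2+\sqrt{d/M})^2$, reset $\hat\Sigma=0$.
2. From the origin, run $N=\lfloor L/(2m)\rfloor$ steps of (2) with a fresh stochastic gradient at each stage. In each step replace $\sqrt h\,Z$ by an independent draw from
$$\mathcal N\big(0,\ h\Lambda\otimes I-h^2AA^T\otimes\hat\Sigma\big).\tag{3}$$
Return the $N$ iterates with equal weights.

The step-size limit in Theorem 3 makes the covariance in (3) positive semidefinite. For the Euler integrator, (3) is the classical correction [6, 10]. Absorbing Gaussian errors into the internal randomness of a sampler is also used, for exact gradients, in [21].

## 5 Conclusion

Whether high-order SG-MCMC can converge faster than SGLD depends on the ratio of dimension to budget. For $d\le L$, noise-corrected integrators approach the MCMC rate as their order grows. The gain shrinks as $d$ increases, and at $d=LT^{1/3}$ it disappears for every sampler.

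We leave open the logarithmic factors, the exact rate when $r<L^{-2K/(2K+1)}$, and the range $d<LT^{1/3}$ for state-dependent or non-Gaussian noise. The lower bound does not cover control variates that exploit quantitative smoothness of a reused minibatch.

---

# Supplementary Material

## A Standard Facts

We use the following known results. See [22] for (F1) and [23] for (F2) and (F3).

**(F1)** If $e$ is uniform on the unit sphere of $\mathbb R^p$, then $\sqrt p\,e_1$ is within $C/p$ of $\mathcal N(0,1)$ in total variation.

**(F2)** A $p\times q$ standard Gaussian matrix has expected operator norm at most $\sqrt p+\sqrt q$. Its norm exceeds $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$.

**(F3)** (Sudakov.) A bounded set $\mathcal K$ in Euclidean space has an $\eta$-net of log-cardinality at most $C\eta^{-2}(\mathbb E\sup_{x\in\mathcal K}\zeta\cdot x)^2$, where $\zeta$ is standard Gaussian.

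**(F4)** (Donsker–Varadhan.) $\mathbb E_{\mathbb P}Y\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Y$. In particular, for every event $\mathcal E$,
$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log2 .$$

**(F5)** Let $Z_t\sim\mathcal N(0,(1-t)S_0+tS_1)$, and let $\Psi\in C^2$ have bounded first and second derivatives. Then
$$\mathbb E\Psi(Z_1)-\mathbb E\Psi(Z_0)=\frac12\int_0^1\mathbb E\,\mathrm{tr}\big[(S_1-S_0)\nabla^2\Psi(Z_t)\big]\,\mathrm dt,\qquad \mathrm{Var}\,\Psi(Z_1)\le\|S_1\|\sup|\nabla\Psi|^2 .$$

**The projected diffusion.** Under Assumption 2, let $\Gamma=BB^T$, so that $\mathrm{tr}\,\Gamma\le1$. Put $F(z)=-z-\Gamma\nabla v(z)$. Then $-B\nabla U(\theta)=F(B\theta)$, so $z_t=B\theta_t$ solves
$$\mathrm dz_t=F(z_t)\,\mathrm dt+\sqrt2B\,\mathrm dW_t .$$
Denote its semigroup by $S_t$.

We have $\|I+hDF\|\le1-h/2$ for $0\le h\le1$, and two solutions driven by the same $W$ contract at rate $e^{-t/2}$. Since $|F(z)+z|\le\frac12$, the point $z_t$ is within $\frac12$ of $e^{-t}z_0$ plus a centered Gaussian vector of total variance at most one. All moment bounds for $z_t$ and for its stationary law are therefore dimension-free, and
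$$|S_tf(0)-\bar\phi|\le Ce^{-t/2}.\tag{4}$$

## B The Proof of Theorem 1

Fix a sampler and let $\varepsilon^2$ be its worst-case MSE. We call its internal randomness the *seed*. Constants depend only on $J$.

### B.1 Reductions

Take $U_\pm(\theta)=\frac12|\theta|^2\pm\theta^{(1)}/(2\sqrt T)$, $\Sigma=\nu^2I$ and $\phi=\sin\theta^{(1)}$, where $\theta^{(1)}$ is the first coordinate. The two posterior averages differ by at least $c/\sqrt T$. By the chain rule, the two laws of the observations have KL divergence $\frac12$. Le Cam's two-point bound gives
$$\varepsilon^2\ge c/T .\tag{5}$$

For a small constant $c_0$, set
$$k=\lceil\log_22T\rceil,\qquad \delta=c_0k^{-3J},\qquad \kappa=\varepsilon+L/d,\qquad n=d-1 .$$
Let $c_1$ be a further small constant, chosen last. If $\kappa>c_1\delta^2$, then either $\varepsilon\ge c\delta^2$ or $d/L\le C\delta^{-2}$. The theorem then follows from $r\le1$ in the first case and from (5) in the second.

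We may therefore assume $\kappa\le c_1\delta^2$. Together with (5), $k\le2L$ and $d^{-1/2}\le L/d+1/L$, this gives
$$k+2L\le\frac d2,\qquad \frac{2k}{\sqrt n}\le\frac1{4k},\qquad 2^{-k}\le C\varepsilon^2,\qquad \frac{k+L}d+\frac1{\sqrt d}\le C\kappa,\qquad T\kappa\ge c .\tag{6}$$

### B.2 A random problem

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. For each of the $2^k$ orthants $o$ of $\mathbb R^k$, and each sign vector $\sigma=(\sigma_o)$, define
$$\chi_o(x)=\mathbf 1_o(x)\prod_{a=1}^k\chi(8kx_a),\qquad H_\sigma=\sum_o\sigma_o\chi_o .$$
These functions are smooth, with $|H_\sigma|\le1$ and $\|D^jH_\sigma\|\le Ck^{3j/2}$ for $j\le J$. For small $c_0$ we have $\delta|\nabla H_\sigma|\le1$. Maximizing over $\sigma$ gives
$$\sum_o|\chi_o(x)-\chi_o(x')|\le|x-x'|/\delta .\tag{7}$$

Draw the following objects.

- The vector $u$ is uniform on the unit sphere of $\mathbb R^d$.
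- The $k\times d$ matrix $G$ has i.i.d. $\mathcal N(0,I-uu^T)$ rows, conditioned on the event $\mathcal G=\{\|GG^T/n-I\|\le2k/\sqrt n\}$.
- The sign vector $\mu$ is uniform and independent of $(u,G)$.

Before conditioning, $\mathbb E\|GG^T/n-I\|_F^2=k(k+1)/n$, so $\mathcal G$ has probability at least $\frac12$. With $P=G/\sqrt n$, the problem is
$$U(\theta)=\tfrac12|\theta|^2+\delta H_\mu(P\theta),\qquad\Sigma=\nu^2(I-uu^T).$$

We use the test functions $\delta H_\sigma(P\theta)$ and $\cos(t\,e\cdot\theta)$, with $|e|=1$ and $0<t\le\frac12$. To check Assumption 2, let $B$ consist of the rows of $P/(4k)$ and the row $e^T/2$. The rows of $P$ have norm at most $2$, so $\sum_a|b_a|\le1$. The function $z\mapsto\delta H_\sigma(4kz)$ has derivatives up to order $J$ bounded by $C\delta k^{5J/2}\le\frac12$, for small $c_0$.

Let $\mathbb P$ be the joint law of the problem and the run. Observing $g_l$ is equivalent to observing
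$$y_l=\frac{g_l-\theta_l}\nu=\zeta_l+m_l,\qquad\text{where}\quad m_l=\frac{P^Tq_l}{\nu},\quad q_l=\delta\nabla H_\mu(P\theta_l).$$
Here the $\zeta_l$ are i.i.d. standard Gaussian vectors in $u^\perp$. We have $|q_l|\le1$, and $|m_l|^2\le2/\nu^2$ on $\mathcal G$.

Define subspaces $E_1\subset\dots\subset E_L\subset E_{L+1}=u^\perp$, with $\dim E_l=2l-1$ for $l\le L$, as follows. The space $E_1$ contains the projection of $\theta_1$ on $u^\perp$. For $2\le l\le L$, the space $E_l$ contains $E_{l-1}$, the vector $y_{l-1}$ and the projection of $\theta_l$ on $u^\perp$. Missing dimensions are filled by a fixed measurable rule. Let $\Pi_l$ be the projection on $E_l$, and put
$$\tilde y_l=(I-\Pi_l)y_l\in E_{l+1}\ominus E_l .$$

We summarize the output by
$$\omega_o=\sum_iw_i\chi_o(PX_i),\qquad \beta_i=\Big(\frac{\tilde y_l\cdot X_i}{\nu n}\Big)_{l\le L}\in\mathbb R^L .$$

### B.3 The output is spread out and correlated with the signs

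**Lemma 8.** *With $\mathbb P$-probability at least $0.8$,*
$$|\omega|\le C\varepsilon/\delta\qquad\text{and}\qquad\mu\cdot\omega\le-\delta/32 .\tag{8}$$

*Proof.* Let $\bar\omega_o$ and $\gamma_o$ be the means of $\chi_o(P\theta)$ under $\rho$ and under $\mathcal N(0,I)$. The density of $\rho$ with respect to $\mathcal N(0,I)$ lies in $[e^{-2\delta},e^{2\delta}]$.

By (6), the eigenvalues of $PP^T$ are within $1/(4k)$ of one. The density of $\mathcal N(0,PP^T)$ is thus at most a constant times that of a centered isotropic Gaussian. Hence $\gamma_o,\bar\omega_o\le C2^{-k}$, and
$$|\gamma|^2+|\bar\omega|^2\le C2^{-k}\le C\varepsilon^2 .$$

The test function $\delta H_\sigma(P\theta)$ has error $\delta\,\sigma\cdot(\omega-\bar\omega)$. Averaging its MSE over an independent uniform $\sigma$ gives $\mathbb E|\omega-\bar\omega|^2\le\varepsilon^2/\delta^2$. By Markov's inequality, the first bound in (8) holds with probability at least $0.9$.

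Now let $H=H_\mu(P\theta)$ with $\theta\sim\mathcal N(0,I)$. Each coordinate of $P\theta$ lies in $[-\frac1{4k},\frac1{4k}]$ with probability at most $\frac1{2k}$, so $\mathbb E_\theta H^2\ge\frac12$. Since $He^{-\delta H}\le H-\delta H^2/2$,
$$\mu\cdot\bar\omega=\frac{\mathbb E_\theta[He^{-\delta H}]}{\mathbb E_\theta[e^{-\delta H}]}\le\frac{\mu\cdot\gamma-\delta/4}{\mathbb E_\theta[e^{-\delta H}]} .$$

The vector $\gamma$ is independent of $\mu$, so $\mathbb E(\mu\cdot\gamma)^2\le C\varepsilon^2$. The choice $\sigma=\mu$ gives $\mathbb E(\mu\cdot(\omega-\bar\omega))^2\le\varepsilon^2/\delta^2$. Since $\varepsilon\le c_1\delta^2$, with probability at least $0.9$ we have both $\mu\cdot\gamma\le\delta/8$ and $|\mu\cdot(\omega-\bar\omega)|\le\delta/32$. Then $\mu\cdot\bar\omega\le-\delta/16$, and the second bound follows. ∎

### B.4 The output makes little use of the residuals

Let $t^2=c_2\delta$ for a small absolute constant $c_2$, and let $\mathcal I=\{i:\ t^2|X_i|^2\le d\}$.

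**Lemma 9.** *With $\mathbb P$-probability at least $0.8$,*
$$\sum_{i\notin\mathcal I}w_i\le\frac\delta{500}\qquad\text{and}\qquad\sum_{i\in\mathcal I}w_i|\beta_i|^2\le\frac{C\kappa}{\delta\nu^2}.\tag{9}$$

*Proof.* Let $S$ be the span of $\zeta_1,\dots,\zeta_L$ and the rows of $G$. It has dimension $k+L$ almost surely and contains every $y_l$.

The whole run is a function of $(G,\zeta,\mu,\text{seed})$. The law of $(u,G,\zeta)$ is invariant under simultaneous rotations, and this triple is independent of $(\mu,\text{seed})$. Hence, given $(G,\zeta,\mu,\text{seed})$, the vector $u$ is uniform on the unit sphere of $S^\perp$.

Let $e$ be uniform on the unit sphere of a subspace of dimension $d'\ge d/2$, and let $X'$ be the projection of a vector $X$ on that subspace. By (F1), and because $|e^{-x}-e^{-\lambda x}|\le\lambda-1$ for $x\ge0$ and $\lambda\ge1$,
$$\big|\mathbb E\cos(t\,e\cdot X)-\exp(-t^2|X'|^2/2d)\big|\le C(1+d-d')/d .\tag{10}$$

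Put $\alpha_i=|X_i|^2/d$ and $\alpha_i'=|\Pi_SX_i|^2/d$, where $\Pi_S$ projects on $S$. Since $Pu=0$, the test function $\cos(t\,u\cdot\theta)$ has posterior average $e^{-t^2/2}$. By (10) and (6),
$$\Big|\mathbb E\sum_iw_ie^{-t^2(\alpha_i-\alpha_i')/2}-e^{-t^2/2}\Big|\le C\kappa .\tag{11}$$

Next use $\cos(t\,e\cdot\theta)$ with $e$ independent and uniform on the whole sphere. The bounded density of $\rho$ gives $\int\big||\theta|^2/d-1\big|\,\mathrm d\rho\le C/\sqrt d$. By (10), the mean over $e$ of the posterior average is $e^{-t^2/2}+O(d^{-1/2})$. Therefore
$$\Big|\mathbb E\sum_iw_ie^{-t^2\alpha_i/2}-e^{-t^2/2}\Big|\le C\kappa .\tag{12}$$

From (12) we get $(1-e^{-1/2})\,\mathbb E\sum_{i\notin\mathcal I}w_i\le t^2/2+C\kappa$. For small $c_2$ and $c_1$, the first bound in (9) thus holds with probability at least $0.9$.

The difference $e^{-t^2(\alpha_i-\alpha_i')/2}-e^{-t^2\alpha_i/2}$ is nonnegative for all $i$, and is at least $t^2\alpha_i'/4$ for $i\in\mathcal I$. Because the weights are nonnegative, (11) and (12) give
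$$\mathbb E\sum_{i\in\mathcal I}w_i\alpha_i'\le C\kappa/\delta .\tag{13}$$

Let $Y$ and $Y'$ be the matrices with columns $y_l$ and $\Pi_ly_l$. Then
$$\nu^2n^2|\beta_i|^2\le2\|Y\|^2|\Pi_SX_i|^2+2\|Y'\|^2|X_i|^2 .\tag{14}$$
The terms $m_l$ contribute at most $\sqrt{2L}$ to either operator norm. By (F2), $\mathbb E\|Y\|\le C\sqrt d$.

For $Y'$, choose an orthonormal sequence $e_1,e_2,\dots$ whose first $2l-1$ vectors span $E_l$ and are determined before $\zeta_l$ is drawn. The entries $e_j\cdot\zeta_l$ with $j\le2l-1$ are then i.i.d. standard Gaussian. By Jensen's inequality, completing them to a $2L\times L$ Gaussian matrix can only increase the expected norm. So $\mathbb E\|Y'\|\le C\sqrt L$.

Apply Markov's inequality to these two norms and to (13). With probability at least $0.9$, the weighted sum of (14) over $\mathcal I$ is at most $C(d^2\kappa+Ld)/\delta\le Cd^2\kappa/\delta$. ∎

### B.5 A change of measure

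Define
$$\Delta_l=\frac{q_l\,\tilde y_l^T}{\nu\sqrt n},\qquad G_0=G-\sum_{l=1}^L\Delta_l .$$

**Lemma 10.** *There is a law $\mathbb Q$ under which $\mu$ is uniform and independent of $(u,\mathrm{seed},y,G_0)$, and which satisfies $\mathrm{KL}(\mathbb P\|\mathbb Q)\le CkT\kappa$.*

*Proof.* First define a reference law $\mathbb Q_0$. The variables $u$, $\mu$ and the seed keep their joint law. Given them, the rows of $G$ and the vectors $y_l$ are independent standard Gaussian vectors in $u^\perp$, with no conditioning on $\mathcal G$. The sampler receives $g_l=\theta_l+\nu y_l$, and all other quantities are defined by the same formulas as before. Then
$$\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q_0}=\frac{\mathbf 1_{\mathcal G}}{\mathbb Q_0(\mathcal G)}\prod_l\exp\Big(m_l\cdot y_l-\frac{|m_l|^2}2\Big).$$
Define $\mathbb Q$ by
$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb Q_0}=\prod_l\exp\Big(\mathrm{tr}(\Delta_l^TG)-\frac{\|\Delta_l\|_F^2}2\Big).$$

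Condition on $(u,\text{seed},y,\mu)$. This fixes the spaces $E_l$. Under $\mathbb Q_0$, the restrictions of $G$ to $E_1,\ E_2\ominus E_1,\ \dots,\ E_{L+1}\ominus E_L$ are independent standard Gaussian blocks.

The matrix $\Delta_l$ depends on $G$ only through its restriction to $E_l$, and is supported on the next block $E_{l+1}\ominus E_l$. So the $l$th factor has conditional mean one, and it shifts the conditional mean of that block by $\Delta_l$.

It follows that $\mathbb Q$ is a probability law that gives $(u,\text{seed},y,\mu)$ the same distribution as $\mathbb Q_0$. Given these variables, $G_0$ is standard Gaussian on $u^\perp$ under $\mathbb Q$. This proves the independence.

Since $\mathrm{tr}(\Delta_l^TG)=m_l\cdot\tilde y_l$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log2+\sum_l\mathbb E_{\mathbb P}\Big[m_l\cdot\Pi_ly_l+\frac{|q_l|^2|\tilde y_l|^2}{2\nu^2n}-\frac{|m_l|^2}2\Big].$$
Under $\mathbb P$, given the problem and the past, $y_l$ is Gaussian with mean $m_l$ and identity covariance on $u^\perp$. The first term in the bracket thus has conditional mean
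$$|\Pi_lm_l|^2\le\frac{\|G\Pi_L\|_F^2}{\nu^2n}.$$
The conditional mean of $|\tilde y_l|^2$ is at most $n+2$, and $|m_l|^2\ge(1-2k/\sqrt n)|q_l|^2/\nu^2$ on $\mathcal G$. So the other two terms together have mean at most $2k/(\nu^2\sqrt n)$.

Under $\mathbb Q_0$, the variable $\|G\Pi_L\|_F^2$ is $\chi^2$ with $k(2L-1)$ degrees of freedom. Also $\mathrm{KL}(\mathbb P\|\mathbb Q_0)\le\log2+T$. Applying (F4) to $\frac14\|G\Pi_L\|_F^2$ gives $\mathbb E_{\mathbb P}\|G\Pi_L\|_F^2\le CkL$. By (6),
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log2+CkT\big(L/d+d^{-1/2}\big)\le CkT\kappa .\qquad∎$$

### B.6 The two demands conflict

Let $\mathcal E$ be the event that (8) and (9) both hold. By Lemmas 8 and 9, $\mathbb P(\mathcal E)\ge\frac12$. We now bound $\mathbb Q(\mathcal E)$.

Let $M_*$ be the $k\times L$ matrix with columns $q_l$. Then $\|M_*\|_F\le\sqrt L$, and by the definition of $G_0$,
$$PX_i=G_0X_i/\sqrt n+M_*\beta_i .$$

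Condition on $(u,\text{seed},y,G_0)$. This fixes $X_i$, $w_i$, $\beta_i$ and $\mathcal I$, and determines whether (9) holds. Assume that it does. Under $\mathbb Q$ the signs $\mu$ remain uniform.

Let $\Omega=\sum_{i\in\mathcal I}w_i\beta_i\beta_i^T$. For the set $\{M\Omega^{1/2}:\|M\|_F\le\sqrt L\}$ of $k\times L$ matrices, the expected supremum in (F3) is at most $\sqrt{Lk\,\mathrm{tr}\,\Omega}$. Apply (F3) with $\eta=\delta^2/500$ and use (9). We obtain a set $\mathcal M$ of matrices, not depending on $\mu$, with
$$\log|\mathcal M|\le CkT\kappa/\delta^5 ,$$
such that some $M\in\mathcal M$ satisfies $\sum_{i\in\mathcal I}w_i|(M-M_*)\beta_i|^2\le\eta^2$.

For each $M\in\mathcal M$ put
$$\omega^M_o=\sum_{i\in\mathcal I}w_i\,\chi_o\big(G_0X_i/\sqrt n+M\beta_i\big).$$
Let $V^M$ be the point of least Euclidean norm in the closed $\ell^1$ ball of radius $\delta/250$ around $\omega^M$. The vectors $V^M$ do not depend on $\mu$.

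For the net point $M$ that approximates $M_*$, the bounds (7) and (9) and the Cauchy–Schwarz inequality give
$$\|\omega-\omega^M\|_1\le\frac{\delta}{500}+\frac\eta\delta=\frac\delta{250}.$$
Hence $|V^M|\le|\omega|$ and $\|V^M-\omega\|_1\le\delta/125$. On $\mathcal E$, some $M\in\mathcal M$ therefore satisfies
$$|V^M|\le C\varepsilon/\delta\qquad\text{and}\qquad\mu\cdot V^M\le-\delta/64 .$$
Hoeffding's inequality and a union bound yield
$$\mathbb Q(\mathcal E)\le\exp\big(CkT\kappa/\delta^5-c\,\delta^4/\varepsilon^2\big).$$

On the other hand, (F4), Lemma 10 and (6) give $\log(1/\mathbb Q(\mathcal E))\le CkT\kappa$. Combining the two bounds,
$$\varepsilon^{-2}\le Ck\,\delta^{-9}\,T\,(\varepsilon+L/d).$$
Thus $\varepsilon^3\ge c\,\delta^9/(kT)$ or $\varepsilon^2\ge c\,\delta^9d/(kTL)$. Since $d\ge L$, and $k\delta^{-9}$ is at most a constant times a power of $\log2T$, the theorem follows. ∎

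## C The Proof of Theorem 2

Let $P_h\psi(\theta)=\mathbb E\psi(\theta-h\nabla U(\theta)+\sqrt{2h}\,\zeta)$. Write
$$\phi_j=P_h^j\phi,\qquad\lambda=1-h/2,\qquad[\psi]=\sup|\nabla\psi|+\sup\|\nabla^2\psi\|_* .$$

**Case (a).** Since $\|I-h\nabla^2U\|\le\lambda$, the chain rule gives $|\nabla\phi_j|\le\lambda^j$ and
$$\sup\|\nabla^2\phi_{j+1}\|_*\le\lambda^2\sup\|\nabla^2\phi_j\|_*+h\lambda^j .$$
By induction $\|\nabla^2\phi_j\|_*\le4\lambda^j$, so $[\phi_j]\le5\lambda^j$.

With $\theta^t=\theta-t\nabla U(\theta)+\sqrt{2t}\,\zeta$, we have
$$\frac{\mathrm d}{\mathrm dt}P_t\psi(\theta)=\mathbb E\big[\Delta\psi(\theta^t)-\nabla U(\theta)\cdot\nabla\psi(\theta^t)\big].$$
At $\theta=0$ this is at most $[\psi]$ in absolute value. For $\theta\sim\rho$, integration by parts in $\theta$ turns its mean into $t\,\mathbb E\,\mathrm{tr}[\nabla^2\psi(\theta^t)\nabla^2U(\theta)]$. Hence
$$|(P_h\psi-\psi)(0)|\le h[\psi],\qquad\Big|\int(P_h\psi-\psi)\,\mathrm d\rho\Big|\le h^2[\psi].$$
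Also $\phi_j(0)-\int\phi_j\,\mathrm d\rho\to0$ as $j\to\infty$. Telescoping the two bounds gives
$$|\phi_j(0)-\bar\phi|\le C(\lambda^j+h).\tag{15}$$

Let $\psi_l=\sum_{j=0}^{L-l}\phi_j$, so that $[\psi_l]\le10/h$ and $\psi_l=\phi+P_h\psi_{l+1}$. Then
$$\sum_{l=1}^L\phi(X_l)=\sum_{j=1}^L\phi_j(0)+\sum_{l=1}^LD_l,\qquad D_l=\psi_l(X_l)-P_h\psi_l(X_{l-1}).\tag{16}$$
By (F5),
$$|\mathbb E[D_l\mid\text{past}]|\le\tfrac12h^2\nu^2[\psi_l]\le Ch\nu^2,\qquad \mathrm{Var}(D_l\mid\text{past})\le(2h+h^2\nu^2)[\psi_l]^2\le C/h .\tag{17}$$
The conditionally centered $D_l$ are orthogonal. So (15)–(17) bound the MSE by
$$C\big((Lh)^{-2}+h^2+h^2\nu^4+(Lh)^{-1}\big),$$
which proves the claim.

**Case (b).** Since $\|B\|_F\le1$, the conditions on $U$ and $\phi$ in (a) hold, and so do (15) and (16). Moreover $\phi_j(\theta)=f_j(B\theta)$, where $f_0=f$ and
$$f_{j+1}(z)=\mathbb Ef_j\big(z+hF(z)+\sqrt{2h}B\zeta\big).$$
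The same induction gives $|\nabla f_j|\le\lambda^j$ and $\|\nabla^2f_j\|\le4\lambda^j$. Given the past, $\mathbb E|B\xi_l|^2\le\nu^2$ and $\mathbb E|B\zeta_l|^2\le1$. Taylor's formula now bounds the conditional mean of $D_l$ by $Ch\nu^2$, and the Lipschitz bound gives conditional variance at most $C/h$. We conclude as before. ∎

## D The Proof of Theorem 3

Constants depend only on $K$. We may assume $L\ge4m$ and $Nh\ge1$, since otherwise the bound follows from $|\phi|\le1$. In this section, $[\psi]=\max_{1\le j\le2K+2}\sup\|D^j\psi\|$.

**The effective noise.** Put $\Xi=B(\Sigma-\hat\Sigma)B^T$. Before the reset, each entry $\Xi_{aa'}$ has $L^2$ norm at most $\nu^2|b_a||b_{a'}|\sqrt{2/M}$. The nuclear norm is at most the sum of the absolute entries. By (F2), the reset has probability at most $e^{-M/2}$, and after a reset $\|\Xi\|_*\le\nu^2$. Therefore
$$\mathbb E\|\Xi\|_*^2\le C\nu^4/L .\tag{18}$$

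Condition on $\hat\Sigma$. The gradient noise does not depend on the query points, so it can be merged with (3). In the variable $z=B\theta$, one step becomes
$$z^{(i)}=z+h\sum_{j<i}a_{ij}F(z^{(j)})+V_i,\qquad V\sim\mathcal N\big(0,\ h\Lambda\otimes\Gamma+h^2AA^T\otimes\Xi\big).$$
The vectors $V$ are independent across steps, and $\mathbb E|V|^2\le C(h+h^2\nu^2)\le Ch$.

Let $\tilde P_h$ be the kernel of this step, and let $P_h$ be the kernel with $\Xi=0$. The map $V\mapsto z^{(m+1)}$ has bounded first and second derivatives. By (F5),
$$|\tilde P_h\psi-P_h\psi|\le Ch^2\|\Xi\|_*[\psi].\tag{19}$$

**The local error.** For the kernel $P_h$, write $h=s^2$ and $V=sV'$ with $V'\sim\mathcal N(0,\Lambda\otimes\Gamma)$. The function $s\mapsto P_{s^2}\psi(z)$ is even. For $|s|\le1$, its derivative of order $2K+2$ is at most $C(1+|z|)^{2K+2}[\psi]$. Indeed, the chain rule involves only operator norms of derivatives of $F$ and $\psi$, the linear growth of $F$, and moments of $|V'|$. These moments are bounded because $\mathrm{tr}\,\Gamma\le1$.

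For the same reasons, $K+1$ applications of Itô's formula expand $S_h\psi(z)$ to order $h^K$, with remainder at most $Ch^{K+1}(1+|z|)^{K+1}[\psi]$. The two expansions agree for $z$ in the range of $B$, because the integrator has order $K$ for $U$ and $\psi\circ B$. For such $z$,
$$|P_h\psi(z)-S_h\psi(z)|\le Ch^{K+1}(1+|z|)^{2K+2}[\psi].\tag{20}$$

**Moments of the iterates.** Order at least one forces $\sum_ja_{m+1,j}=1$. Since $F(z)+z$ is bounded,
$$\big|z^{(m+1)}-(1-h)z-V_{m+1}\big|\le Ch\,(1+h|z|+|V|).$$
Iterate this from $z_0=0$. The accumulated Gaussian term has bounded total variance. For each fixed $p$, the iterates $z_l$ thus satisfy
$$\max_{l\le N}\|z_l\|_{L^p}\le C_p+Ch\max_{l\le N}\|z_l\|_{L^p}.$$
For $h\le c$, their moments are therefore bounded.

**Decay of derivatives.** The derivatives of $z_t$ with respect to $z_0$, of orders $1$ to $2K+2$, are at most $Ce^{-t/2}$. For order one this is the contraction of Appendix A. Each higher derivative solves the same linear equation, forced by products of at least two lower derivatives. By induction the forcing is $O(e^{-t})$, and Duhamel's formula gives the claim. Hence $[S_tf]\le Ce^{-t/2}$.

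**The MSE.** Let $\psi_l=\sum_{j=0}^{N-l}S_{jh}f$, so that $[\psi_l]\le C/h$. As in (16),
$$\sum_{l=1}^Nf(z_l)=\sum_{j=1}^NS_{jh}f(0)+\sum_{l=1}^ND_l,\qquad D_l=\psi_l(z_l)-S_h\psi_l(z_{l-1}).$$
The conditional variance of $D_l$ is at most $C/h$. By (19) and (20), its conditional mean is at most
$$Ch^K(1+|z_{l-1}|)^{2K+2}+Ch\|\Xi\|_*$$
in absolute value. Using (4), (18) and the moment bounds,
$$\mathbb E(\hat\phi-\bar\phi)^2\le C\Big(\frac1{Nh}+h^{2K}+\frac{h^2\nu^4}L\Big).$$
Since $h\nu^2\le1$ and $N\ge cL$, the theorem follows. ∎

## E The Proofs of Corollaries 4 and 5 and Proposition 6

**Corollary 4.** Part 1 follows from Theorems 1 and 2. For part 2, take the better of Theorem 2 and Theorem 3, using in the latter
$$h=\min\Big\{\frac{c}{\nu^{2}(1+d/L)},\ L^{-1/(2K+1)}\Big\}.$$
For part 3, we have $r\asymp\min\{L^{-2/3},L^{-1}+L^{\beta-2}\}$ and $\frac23<\frac{2K}{2K+1}<1$. By part 2, the stated rate holds exactly when $\beta-2\le-\frac{2K}{2K+1}$. ∎

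**Corollary 5.** Let $\ell=\log(1/x)$ and $L=\lceil\nu^2x^{-3}\ell^{3b+3}\rceil$. For small $x$ we have $d\ge LT^{1/3}$. Theorem 1 then gives a problem with MSE at least $c\,x^2\ell^{-3b-2}$. By hypothesis, this MSE is at most
$$2C_0x^2\ell^{-3b-3}+2(\bar\phi_h-\bar\phi)^2 .$$
For small $x$ the first term is less than half of the lower bound, and the claim follows. ∎

**Proposition 6.** Drive SGLD and the diffusion (1) by the same Brownian path, both from the origin. Let $e_l=BX_l-z_{lh}$. Then
$$e_{l+1}=e_l+h\big(F(BX_l)-F(z_{lh})\big)+\int_{lh}^{(l+1)h}\big(F(z_{lh})-F(z_t)\big)\,\mathrm dt-hB\xi_{l+1}.$$
The integral has second moment at most $Ch^3$. The last term is centered and independent of the others. Therefore
$$\mathbb E|e_{l+1}|^2\le(1-h/2)\,\mathbb E|e_l|^2+Ch^2\nu^2,\qquad\text{so}\qquad\mathbb E|e_l|^2\le Ch\nu^2 .$$

Fix an integer $p\ge1$, put $h_j=2^{-j}/\lceil\nu^2\rceil$, and run every chain up to time $p$. Start with the average of $\phi$ over $2^p$ independent endpoints with step size $h_0$. For each $1\le j\le p$, add the average of $\phi(X)-\phi(X')$ over $2^{p-j}$ independent pairs of endpoints. The two chains in a pair share a Brownian path and use step sizes $h_j$ and $h_{j-1}$.

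Each level has variance at most $C2^{-p}$. By (4) and the bound on $e_l$, the squared bias is at most $C2^{-p}$. The cost is at most $4\nu^2p(p+1)2^p$. The largest $p$ with cost at most $L$ gives the claim. If there is no such $p$, then $T$ is bounded and the claim is trivial. ∎

## F The Proof of Lemma 7

In this section $F=-\nabla U$ and $s=\sqrt h$. Write the $Z_i$ in (2) as linear combinations of independent standard Gaussian vectors $\zeta_1,\zeta_2,\dots$. We consider only integrators with $\Lambda_{m+1,m+1}=2$, and take $Z_{m+1}=\sqrt2\,\zeta_1$.

A *leaf* is a term $s\zeta_q$. A *tree* is a term $s^2D^pF(\theta)[\tau_1,\dots,\tau_p]$ with $p\ge0$, where each $\tau_i$ is a leaf or a tree. All expansions are formal and taken modulo $s^{2K+1}$. By Taylor's formula, the increment $\Theta_{m+1}-\theta$ is $\sqrt2\,s\zeta_1$ plus a linear combination of trees.

**Step 1: every linear combination of trees occurs.** Call a combination *realizable* if it equals $\sum_ja_js^2F(\Theta_j)$ for some explicit stages $\Theta_j$. Concatenating stages shows that the realizable combinations form a vector space. It contains $s^2F(\theta)$.

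Suppose that each of $\tau_1,\dots,\tau_p$ is a leaf or is realizable. Then $s^2F(\theta+\sum_it_i\tau_i)$ is realizable for every $t\in\mathbb R^p$. Modulo $s^{2K+1}$ it is a polynomial in $t$, whose coefficient of $t_1\cdots t_p$ is $s^2D^pF[\tau_1,\dots,\tau_p]$. A coefficient of a polynomial is a linear combination of finitely many of its values. By induction, every tree is realizable.

**Step 2: finitely many equations imply order $K$.** We use Wick's formula for cumulants [24]. It states that the joint cumulant of several products of centered, jointly Gaussian variables is a sum over the pairings of their factors that connect all the products. Each pairing is weighted by the product of its covariances. Applied to the increment, it gives
$$\log\mathbb E\,e^{y\cdot(\Theta_{m+1}-\theta)}=h|y|^2+\sum_{G}c_G\,h^{e(G)}\,G(y)\pmod{h^{K+1}} .$$

Here $G$ ranges over the finitely many connected multigraphs, loops allowed, with at least one vertex, at least one external leg, and $e(G)\le K$ edges, counting legs as edges. The number $G(y)$ is obtained by placing $-D^pU(\theta)$ at each vertex of degree $p$, contracting along the edges, and inserting $y$ at the legs. Each edge carries one factor $h$, which comes from a tree vertex or from a pair of leaves.

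We define $c_G$ as the total weight of the diagrams isomorphic to $G$. It is a polynomial in the entries of $(A,\Lambda)$ that does not depend on $d$, $U$ or $\theta$. Moments are polynomials in cumulants. So for fixed $U,\psi,\theta$, the coefficients of $1,h,\dots,h^K$ in $\mathbb E\psi(\Theta_{m+1})$ are fixed polynomials in $c=(c_G)$.

The composition of $n$ Euler steps of size $h/n$ has the form (2). Its coefficients $c^{(n)}$ are bounded in $n$, because the absolute row sums of $A$ are at most $1$ and $|\Lambda_{ij}|\le2$. Let $c^*$ be a limit point. The expansion of this composition is $(I+h\mathcal L/n+O(h^2/n^2))^n$, which converges coefficientwise to $e^{h\mathcal L}$. Hence every integrator with $c=c^*$ has order $K$.

**Step 3: the equations are triangular.** For each graph $G$, with $\ell$ legs, build a tree as follows.

- Take one leg as the root and choose a spanning tree.
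- Cut each remaining internal edge into two leaves. Both carry the same Gaussian vector, which is used nowhere else.
- Put the leaf $s(\zeta_1\pm\mathrm i\zeta')$ on each of the other $\ell-1$ legs, with one common sign and one new Gaussian vector $\zeta'$.

The symmetry of the tensors $D^pU$ permits this for any root and spanning tree. Let $\tau_G$ be the average over the two signs. It is a real linear combination of trees. By Step 1, there are fixed stages that realize the increment
$$\sqrt2\,s\zeta_1+\sum_G\alpha_G\tau_G$$
for every $\alpha$. Only the last row of $A$ depends on $\alpha$, and it does so linearly.

Consider a nonzero connected diagram that contains a copy of $\tau_G$. Two complex leaves of this copy have covariance zero, so each is paired outside the copy. The copy is therefore incident to at least $e(G)$ edges. If the diagram contains a second tree, the root of that tree is a further edge, and the diagram has more than $e(G)$ edges.

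If there is no second tree, the cut edges must be rejoined and the complex leaves must pair with factors $\sqrt2\,s\,y\cdot\zeta_1$. The diagram is then $G$ itself. Consequently
$$c_G(\alpha)=2^{(\ell-1)/2}\alpha_G+\big(\text{a polynomial in the }\alpha_{G'}\text{ with }e(G')<e(G)\big).$$
This triangular system has a solution of $c(\alpha)=c^*$, and its Jacobian is invertible.

**Step 4: absorption.** Replace $\Lambda$ by $\Lambda_\eta=(1-\eta)\Lambda+2\eta I$, which keeps the last diagonal entry equal to $2$. The coefficients $c(\alpha,\eta)$ are polynomials. By the implicit function theorem, $c(\alpha,\eta)=c^*$ has a solution for some small $\eta>0$. The resulting integrator has order $K$, and it is absorbing because $\Lambda_\eta\succ0$. ∎

## G More Comments on Reusing a Minibatch

The general integrators of [1] may evaluate one minibatch potential $\tilde U_l$ at several points. Suppose that each evaluation is counted, and that $\tilde U_l-U$ may be any smooth, stationary, centered Gaussian field whose gradient has covariance at most $\nu^2I$. Then Theorem 1 still holds.

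To see this, take the random problem of Appendix B.2. Let $\tilde U_l-U$ be independent copies of white noise on $u^\perp$ convolved with a smooth radial bump of diameter $\varrho$. Extend each copy to be constant along $u$, and scale it to have gradient covariance $\nu^2(I-uu^T)$. Its gradients are independent at points whose projections on $u^\perp$ are more than $\varrho$ apart.

We may assume that the sampler never repeats a point with the same minibatch. Run it with fresh noise at every evaluation. The proof of Lemma 9 shows that, given $(G,\zeta,\mu,\text{seed})$, the direction $u$ is uniform on a sphere of positive dimension. So distinct query points have distinct projections almost surely.

The runs with fresh and with reused noise can therefore be coupled to agree with probability tending to one as $\varrho\to0$. The same holds for the two-point problem, with a field on $\mathbb R^d$. Errors are bounded by $2$, so the averaged risks converge. Appendix B uses only these averaged risks, and the lower bound follows.

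This argument imposes no uniform bound on the higher derivatives of the noise field. With such a bound, differences of gradients from one minibatch can be much less noisy, and Theorem 1 makes no claim about methods that exploit this.
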